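# Distance to independence under a cardinality-free covariance inequality: sharp bounds for fair bits and consequences for local linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent theory of functional local linear regression assumes a Lipschitz covariance inequality whose constant does not depend on the sizes of the two index sets. We study how much dependence this inequality allows. A strictly stationary sequence satisfying it is independent. Without stationarity, $n$ fair bits satisfying it with a fixed constant $\lambda$ can be made independent by changing at most $(2+o(1))\lambda\log n$ of them on average. We construct examples showing that both the logarithm and the constant $2$ are optimal. The logarithmic order persists for 2-dependent bits, so no decay assumption on the dependence coefficients removes it. Finally, for identically distributed observations with bounded responses, a regular index density and a bounded second derivative of the link, the regression rate $n^{-2/5}$ is uniformly attainable in probability if and only if the constant is $O(n^{2/5})$.

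**Keywords:** covariance inequality; quasi-association; Wasserstein distance; finitely dependent sequences; local linear estimation; *k*NN method

**Mathematics Subject Classification:** 60E15, 60G10, 62G08, 62G20

## 1. Introduction

Local linear smoothing attains the optimal pointwise rate $n^{-2/5}$ for a twice differentiable regression function of one variable when the observations are independent [1, 2]. Its theory extends to strongly mixing sequences [3]. For sequences that need not be mixing, dependence is often measured by covariances of Lipschitz functions [4]. In particular, real random variables $(V_i)$ are quasi-associated [5] if

$$|\operatorname{Cov}(f(V_I),g(V_J))|\le \operatorname{Lip}(f)\operatorname{Lip}(g)\sum_{i\in I}\sum_{j\in J}|\operatorname{Cov}(V_i,V_j)| \tag{1.1}$$

for all disjoint finite sets $I,J$. Kernel regression under a Hilbertian version of (1.1) is studied in [6].

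Bouabsa and Aljeddani [7] treat functional local linear estimators with fixed and *k*-nearest neighbor (*k*NN) bandwidths. Their dependence assumption [7, (2.1)] is

$$|\operatorname{Cov}(f(V_I),g(V_J))|\le \operatorname{Lip}(f)\operatorname{Lip}(g)\,\lambda_r\qquad\text{whenever }\operatorname{dist}(I,J)\ge r, \tag{1.2}$$

with exponentially decaying $\lambda_r$. The sets may be interlaced, and no factor depends on their sizes. In the resulting rates, dependence reduces the sample size from $n$ to $n^{1-\gamma}$. To see how far these results can be improved, one must know how much dependence (1.2) admits and how far it can be relaxed.

Several earlier results bear on this question. Bradley [8] showed that certain mixing conditions without cardinality restrictions force a stationary random field to be $m$-dependent. Newman [9] bounded the difference between the joint characteristic function of associated variables and the product of its marginals by a sum of covariances. Marton [10] bounded the transport distance to a product law by relative entropy. We know of no earlier bound on this distance under (1.2). For $n$ fair bits, coupling one coordinate at a time gives only $2(n-1)\lambda_1$.

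In this paper, we first observe that (1.2) and strict stationarity imply independence. Our main result concerns nonstationary fair bits. If their covariances in (1.2) are at most $\lambda$ for 1-Lipschitz $f,g$, then their largest possible transport distance to independence is

$$(2+o(1))\,\lambda\log\frac{n}{\max(\lambda,1)}\qquad\text{as }\frac{n}{\max(\lambda,1)}\to\infty .$$

The same order is attained by examples with $\lambda_r=0$ for $r\ge3$. We then find, in a model with bounded responses, how fast $\lambda$ may grow before the regression rate deteriorates.

The upper bound interpolates over random sets of resampled coordinates, as in Chatterjee [11]. Its logarithm recalls the one in Pisier's inequality [12], which Talagrand [13] proved necessary, although that inequality concerns a different quantity. The examples use random subcubes as addresses, an idea from Talagrand [14] and Chen, Waingarten and Xie [15]. Finite dependence comes from a hard-core expansion in the spirit of Shearer [16].

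Section 2 fixes the notation. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 treats the local linear estimators. Sections 6 and 7 discuss the scope of the results.

## 2. Notation and assumptions

### 2.1. Dependence coefficient and distance to independence

Let $V_1,V_2,\dots$ take values in a separable metric space $(E,d)$. As in [7], products of $E$ carry the sum metric. Write $[n]=\{1,\dots,n\}$. For a finite index set $A$, put

$$\Lambda(V_A)=\sup|\operatorname{Cov}(f(V_I),g(V_J))|,\qquad \Lambda_n=\Lambda(V_{[n]}),$$

where $I,J\subset A$ are disjoint and $f,g$ are bounded and 1-Lipschitz. Thus (1.2) implies $\Lambda_n\le\lambda_1$ for every $n$.

The distance to independence is

$$W_n=\inf\mathbb E\sum_{i=1}^n d(V_i,V_i^*),$$

where the infimum runs over all couplings in which the $V_i^*$ are independent and each $V_i^*$ has the law of $V_i$. For finite $E$, Kantorovich–Rubinstein duality gives $W_n=\sup_F\{\mathbb EF(V)-\mathbb EF(V^*)\}$ over 1-Lipschitz $F$. Under the discrete metric, $W_n$ is at least the total variation distance $\mathrm{TV}_n$ between the laws of $V$ and $V^*$.

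A sequence is *2-dependent* if $(V_j)_{j<i}$ and $(V_j)_{j>i+1}$ are independent for every $i$. In that case $V_I$ and $V_J$ are independent whenever $\operatorname{dist}(I,J)\ge3$. Indeed, $I\cup J$ splits into successive runs from $I$ and from $J$, and these runs are mutually independent.

### 2.2. Fourier notation

On $\{-1,1\}^n$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to the uniform law, and the distance is the number of differing coordinates. Put $\chi_T(y)=\prod_{i\in T}y_i$ and $\hat g(T)=\langle g,\chi_T\rangle$. Let $D_ug$ be the part of $g$ that is odd in $y_u$. If $g$ is 1-Lipschitz, then $\|D_ug\|_\infty\le1/2$, and hence

$$\sum_{T\ni u}\hat g(T)^2\le\frac14,\qquad |\langle g,\psi\rangle|\le\frac12\|\psi\|_1\quad\text{if }\psi\text{ is odd in some coordinate.} \tag{2.1}$$

Let $\mathcal G_J$ be the set of 1-Lipschitz functions of $y_J$ with $\hat g(\emptyset)=0$. They satisfy $\|g\|_\infty\le n$ and $\|g\|_2^2\le|J|/4$.

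### 2.3. Assumptions

**(A1) Finite alphabet.** $E$ is finite and has the discrete metric, and $\mathbb P(V_i=a)\ge q>0$ for all $i$ and all $a\in E$. The case of *fair bits* is $|E|=2$, $q=1/2$.

**(A2) Regression model.** The pairs $V_i=(X_i,Y_i)\in\mathcal H\times[-1,1]$ are identically distributed, where $\mathcal H$ is a separable Hilbert space and the metric is $\|x-x'\|+|y-y'|$. For a fixed $x$ and a known unit vector $\theta$, the index $U_i=\langle\theta,X_i-x\rangle$ has a density between $1/4$ and $1$ on $[-1,1]$. Moreover, $\mathbb E(Y_i\mid X_i)=m(U_i)$ with $|m''|\le1$ on $[-1,1]$. The target is $r(x)=m(0)$.

**(A3) Kernel.** $K$ is even, nonnegative, Lipschitz, supported in $[-1,1]$ and not identically zero.

**Commentary on the assumptions.** (A1) is used in Theorem 3.2 and Section 4, and (A2) and (A3) only in Section 5. None of them includes stationarity or decay of dependence.

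**Lemma 2.1.** *For disjoint finite sets $A_1,\dots,A_B$ with union $A$,*

$$\Lambda(V_A)\ge\sum_{l=1}^B\Lambda(V_{A_l}).$$

*Equality holds if the blocks $V_{A_l}$ are independent.*

*Proof.* In each block, take an admissible pair $f_l,g_l$ with nonnegative covariance. For any signs $\sigma_l$, the functions $\sum_l\sigma_lf_l$ and $\sum_l\sigma_lg_l$ are 1-Lipschitz and depend on disjoint index sets. Their covariance, averaged over uniform signs, is $\sum_l\operatorname{Cov}(f_l,g_l)$. This proves the inequality.

For two independent blocks, write

$$\operatorname{Cov}(f,g)=\mathbb E\operatorname{Cov}(f,g\mid V_{A_2})+\operatorname{Cov}\big(\mathbb E(f\mid V_{A_2}),\mathbb E(g\mid V_{A_2})\big).$$

The terms are bounded in modulus by $\Lambda(V_{A_1})$ and $\Lambda(V_{A_2})$, respectively. Induction on $B$ gives equality. ∎

## 3. Main results: upper bounds on the dependence

**Theorem 3.1.** *If $(V_i)$ is strictly stationary and $\liminf_n\Lambda_n/n=0$, then the $V_i$ are independent. In particular, every strictly stationary sequence satisfying (1.2) is independent.*

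*Proof.* Lemma 2.1 gives $\Lambda_n\ge\lfloor n/b\rfloor\Lambda_b$ for $n\ge b$, so $\Lambda_b=0$ for every $b$. Bounded Lipschitz functions of $(V_1,\dots,V_{b-1})$ and of $V_b$ are therefore uncorrelated. Such functions approximate indicators of closed sets, and independence follows. ∎

**Remark 3.1.** Under (1.1), a stationary sequence with summable covariances has $\Lambda_n=O(n)$, so the growth condition is sharp. The theorem concerns (1.2) as stated in [7], and not quasi-association in the sense of (1.1). It shows that the stationary autoregressions simulated in [7, Section 6.2] violate (1.2) unless their coefficient is zero.

**Theorem 3.2.** *Under* (A1),

$$W_n\le\sum_{k=1}^{n-1}\min\Big(1,\frac{\Lambda_n}{qk}\Big). \tag{3.1}$$

*If an infinite sequence satisfies* (A1) *and $\sup_n\Lambda_n<\infty$, then $W_n=o(\log n)$.*

*Proof.* Let $F$ be 1-Lipschitz and let $\mu_j$ be the law of $V_j$. Take $V^*$ with law $\bigotimes_j\mu_j$, independent of $V$.

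**Step 1: Interpolation.** Let $V^J$ be $V$ with its coordinates in $J$ replaced by those of $V^*$. Let $\Phi_k$ be the average of $\mathbb EF(V^J)$ over all $J\subset[n]$ of size $k$. Then $\mathbb EF(V)-\mathbb EF(V^*)=\Phi_0-\Phi_n$. Moreover, $k(\Phi_{k-1}-\Phi_k)$ is the average over $|J|=k$ of

$$\Delta_J=\sum_{j\in J}\big\{\mathbb EF(V^{J\setminus\{j\}})-\mathbb EF(V^J)\big\}.$$

Clearly $|\Delta_J|\le k$.

**Step 2: $\Delta_J$ is an average of covariances.** Put $I=[n]\setminus J$. For $v\in E^J$, define

$$f_v(V_I)=F(V_I,v),\qquad g_v(V_J)=\sum_{j\in J}\Big(\frac{\mathbf 1\{V_j=v_j\}}{\mu_j(v_j)}-1\Big).$$

The function $f_v$ is 1-Lipschitz, and $g_v$ is centered and $(1/q)$-Lipschitz. Average over $v$ with law $\bigotimes_{j\in J}\mu_j$. The factor $\mathbf 1\{V_j=v_j\}/\mu_j(v_j)$ then restores the original $j$th coordinate in $F$. Hence $\Delta_J$ is the average of $\operatorname{Cov}(f_v,g_v)$. It follows that $|\Delta_J|\le\Lambda_n/q$ and $\Delta_{[n]}=0$. Summing over $k$ proves (3.1).

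**Step 3: Infinite sequences.** Given $\eta>0$, choose $b$ with $\Lambda_b\ge\sup_n\Lambda_n-\eta$. By Lemma 2.1, $\Lambda(V_{b+1},\dots,V_n)\le\eta$. Resample the first $b$ coordinates and apply (3.1) to the others. This gives $W_n\le b+\eta(1+\log n)/q$. ∎

**Remark 3.2.** Theorem 3.2 applies to functional data through randomized labels. Suppose that labels in a finite set are drawn conditionally independently from laws $P_{V_i}$, where $v\mapsto P_v$ is $\kappa$-Lipschitz in total variation. Conditioning on $V$ shows that the coefficient of the labels is at most $\kappa^2\Lambda_n$. Thus (3.1) holds for the labels with this constant, provided they satisfy (A1).

## 4. Main result: extremal examples

For $0<\lambda\le n$, let $\omega_n(\lambda)$ be the supremum of $W_n$ over all vectors of $n$ fair bits with $\Lambda_n\le\lambda$. Put $N=n/\max(\lambda,1)$.

**Theorem 4.1.**

(a) *Uniformly in $(n,\lambda)$ as $N\to\infty$,*
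$$\omega_n(\lambda)=(2+o(1))\,\lambda\log N .$$

(b) *There are absolute constants $c,N_0>0$ such that, whenever $N\ge N_0$, some 2-dependent vector of $n$ fair bits has $\Lambda_n\le\lambda$ and $W_n\ge c\lambda\log N$.*

(c) *For every positive sequence $\eta_n\to0$, some infinite 2-dependent sequence of fair bits has $\sup_n\Lambda_n\le1$ and $W_n\ge\eta_n\log n$ for infinitely many $n$.*

*Proof.* **Step 1: Upper bound.** Comparing (3.1) with an integral gives $\omega_n(\lambda)\le2\lambda(1+\log N)$.

**Step 2: Concatenation.** For the lower bounds, take $B=\lfloor n/b\rfloor$ independent copies of a block of length $b$ from Lemma 4.1 below. Fill the remaining positions with independent fair bits. The coefficients of the blocks add, by Lemma 2.1. Any coupling restricts to each block, so $W_n$ is at least $B$ times the total variation distance of one block.

**Step 3: Proof of (a).** Let $b=\lfloor N/\log^6N\rfloor$, so that $B\ge\frac12\lambda\log^6N$. Write the covariance bound of Lemma 4.1(a) as $\varepsilon\kappa_b$, where $\kappa_b\sim1/(4\log b)$. The choice $\varepsilon=\lambda/(B\kappa_b)=O(\log^{-5}N)$ is admissible. It gives $\Lambda_n\le\lambda$ and

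$$W_n\ge(1-o(1))B\varepsilon/2=(2-o(1))\lambda\log N .$$

**Step 4: Proof of (b).** Let $b=\lfloor N^{1/72}\rfloor$, so that $B\ge\lambda b^{71}/2$. Apply Lemma 4.1(b) with $\varepsilon=\lambda\log b/(13B)\le b^{-70}$. Then $\Lambda_n\le\lambda$ and $W_n\ge\lambda\log b/39$.

**Step 5: Proof of (c).** Put $n_0=0$ and choose $n_j\ge2\max(n_{j-1},N_0)$ with $\eta_{n_j}\le4^{-j}$. On the intervals $(n_{j-1},n_j]$, place independent examples from (b) with $\lambda=2^{-j}$. Then $\sup_n\Lambda_n\le1$ and $W_{n_j}\ge c2^{-j}\log(n_j/2)$. The last quantity exceeds $\eta_{n_j}\log n_{j}$ for large $j$. ∎

**Remark 4.1.** These examples fit the setting of [7]. Use the bits as responses $Y_i\in\{0,1\}$, and take i.i.d. Gaussian curves $X_i$ independent of the responses. Conditioning on the responses shows that the pairs have the same $\Lambda_n$ as the bits, and $W_n$ is also unchanged. In (c), inequality (1.2) holds with $\lambda_1=\lambda_2=1$ and $\lambda_r=0$ for $r\ge3$.

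In the rest of this section, $n$ is the length of one block and is sufficiently large. We write $L=\log n$. All implied constants are absolute.

**Lemma 4.1.** *(One block)*

(a) *For $0<\varepsilon\le L^{-3}$, there are $n$ fair bits with $\Lambda_n\le(1+o(1))\varepsilon/(4L)$ and $\mathrm{TV}_n\ge(1-o(1))\varepsilon/2$, uniformly in $\varepsilon$.*

(b) *For $0<\varepsilon\le n^{-70}$, there are $n$ fair bits that are 2-dependent and have $\Lambda_n\le13\varepsilon/L$ and $\mathrm{TV}_n\ge\varepsilon/3$.*

Together with (3.1), part (a) shows that the largest ratio $\mathrm{TV}_n/\Lambda_n$ for dependent fair bits is also $(2+o(1))\log n$.

We prove Lemma 4.1 after three further lemmas. The construction imposes a different parity constraint on each of many nearly disjoint subcubes. The sizes of the parity sets are spread over about $\log n$ scales. Every scale contributes to the total variation, whereas any one partition $I,J$ detects a fraction of only $O(1/\log n)$ of the constraints.

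### 4.1. Parities on random subcubes

Put $s=\lceil30\log_2n\rceil$. A *pattern on* $Q\subset[n]$ is a function

$$\psi(y)=\chi_Q(y)\prod_{i\in R}(1+z_iy_i),$$

where $z_i=\pm1$ and $R\subset Q$ has $s$ elements, no two of them consecutive integers. It has $\|\psi\|_1=1$ and $\|\psi\|_\infty=2^s$, and it is odd in every coordinate of $Q\setminus R$.

Call a list $Q_1,\dots,Q_M$ of subsets of $[n]$ *admissible* if $M\le n^6$ and every $|Q_l|\ge L^{10}$. Repetitions are allowed. Define

$$\beta(J)=\sup_{g\in\mathcal G_J}\frac1M\sum_{l=1}^M|\hat g(Q_l\cap J)|,\qquad \beta^*=\max_{J\subset[n]}\{\beta(J)+\beta([n]\setminus J)\}.$$

**Lemma 4.2.** *For every admissible list, there is an average $\phi$ of patterns on its members such that*

$$\|\phi\|_1\ge1-10/L,\qquad \big\|\phi\,\mathbf 1\{|\phi|>3L^2\}\big\|_1\le n^{-10}, \tag{4.1}$$

*and, for all partitions $[n]=I\cup J$ and all $f\in\mathcal G_I$, $g\in\mathcal G_J$,*

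$$|\langle fg,\phi\rangle|\le\beta^*/2+O(L^{-4}). \tag{4.2}$$

*Proof.* Let $A=\lfloor2^s/(ML)\rfloor\ge n^{23}$ and $\delta=MA2^{-s}\in[1/(2L),1/L]$. For $l\le M$ and $a\le A$, draw independently a pattern $\psi_{la}$ on $Q_l$. Its set $R_{la}$ is uniform among the allowed sets, and its signs $z_{la,i}$ are independent and uniform. Let $\phi$ be the average of these $MA$ patterns.

**Step 1: The subcubes rarely overlap.** Let $\nu(y)$ count the patterns that do not vanish at $y$. Then $\|\nu\|_1=\delta$ and $|\phi|\le\nu/\delta$, with equality where $\nu=1$. For fixed $y$, the variable $\nu(y)$ is binomial with mean $\delta$. Thus, for integers $t\ge1$,

$$\mathbb E\big[\nu(y)\mathbf 1\{\nu(y)>t\}\big]\le\mathbb E\big[\nu(y)(\nu(y)-1)\cdots(\nu(y)-t)\big]\le\delta^{t+1}.$$

By Markov's inequality, with probability at least $0.8$ we have $\|\nu\mathbf 1\{\nu>t\}\|_1\le10\delta^{t+1}$ for both $t=1$ and $t=\lceil L\rceil$. The first bound gives $\|\phi\|_1\ge1-10\delta$. Since $|\phi|>3L^2$ forces $\nu>\lceil L\rceil$, the second gives the rest of (4.1).

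**Step 2: The sets $R_{la}$ are well spread.** Let $R$ be a uniform $s$-subset of a set $Q$ with $|Q|\ge L^{10}$. Counting the subsets of $R$ that lie in a given set $S$ yields

$$\mathbb E\,2^{|R\cap S|}\le\sum_{t=0}^s\binom st\Big(\frac{|S\cap Q|}{|Q|}\Big)^t=\Big(1+\frac{|S\cap Q|}{|Q|}\Big)^s. \tag{4.3}$$

The probability that $R$ contains consecutive integers is at most $s^2/|Q|\le1/2$. Excluding this event therefore at most doubles the expectation of a nonnegative variable.

We claim that, with probability at least $0.9-o(1)$, the following three bounds hold:

$$\frac1A\#\{a:u\in R_{la}\}=O(L^{-9})\quad\text{for all }l,u; \tag{4.4}$$

$$\frac1A\sum_a2^{|R_{la}\cap J|-s}\le2n^{-8}\quad\text{for all }l,J\text{ with }|Q_l\cap J|\le|Q_l|/2; \tag{4.5}$$

$$\frac1M\sum_l\Gamma_l=O(L^{-8}),\quad\text{where }\Gamma_l=\frac1{A^2}\sum_{a\ne a'}\big(2^{|R_{la}\cap R_{la'}|}-1\big). \tag{4.6}$$

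The averages in (4.4) and (4.5) have independent terms in $[0,1]$. Their means are at most $2s/L^{10}$ and $2(3/4)^s\le2n^{-12}$, respectively. By Hoeffding's inequality [17], each exceeds its mean by $n^{-8}$ with probability at most $\exp(-2An^{-16})\le\exp(-2n^7)$. There are at most $M(n+2^n)$ such averages. Bound (4.6) holds with probability at least $0.9$, by (4.3) with $S=R_{la'}$ and Markov's inequality. This proves the claim.

Fix a realization satisfying (4.1) and (4.4)–(4.6).

**Step 3: Factorization.** Fix $I,J,f,g$ and $l$, and suppress the index $l$ in the patterns. Suppose that $T=Q\cap J$ has at most $|Q|/2$ elements. Otherwise, exchange $(I,f)$ and $(J,g)$ for this $l$. Write $\psi_a=\psi_a^I\psi_a^J$, where

$$\psi_a^J=\chi_T\prod_{i\in R_a\cap J}(1+z_{a,i}y_i)$$

and $\psi_a^I$ is defined in the same way. Since $|Q\cap I|>s$, the function $\psi_a^I$ is odd in some coordinate. By (2.1),

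$$|\langle fg,\psi_a\rangle|=|\langle f,\psi_a^I\rangle|\,|\langle g,\psi_a^J\rangle|\le\tfrac12|\langle g,\psi_a^J\rangle|. \tag{4.7}$$

If $T$ is empty, the right side is zero. Otherwise, fix $u\in T$.

We always have $|\langle g,\psi_a^J\rangle|\le s$. If $T\not\subset R_a$, this follows from (2.1). If $T\subset R_a$, the inner product is, up to sign, the mean of $g$ with at most $s$ coordinates fixed. By (4.4), the indices $a$ with $u\in R_a$ therefore contribute $O(L^{-8})$ to the average of (4.7).

**Step 4: The subcube factors are nearly orthogonal.** Put $e_a=\psi_a^J-\chi_T$. If $u\notin R_a$, then $e_a$ is odd in $y_u$, so

$$\langle g,\psi_a^J\rangle=\hat g(T)+\langle D_ug,e_a\rangle .$$

For all $a,a'$,

$$|\langle e_a,e_{a'}\rangle|=\Big|\prod_{i\in R_a\cap R_{a'}\cap J}(1+z_{a,i}z_{a',i})-1\Big|\le2^{|R_a\cap R_{a'}\cap J|}-1 .$$

Write $\sum_a|\langle D_ug,e_a\rangle|=\langle D_ug,\sum_a\pm e_a\rangle$ and apply the Cauchy–Schwarz inequality. Using (4.5) for the diagonal terms and $2^s/A\le2ML$, we get

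$$\frac1A\sum_a|\langle D_ug,e_a\rangle|\le\frac12\Big(\frac1{A^2}\sum_{a,a'}|\langle e_a,e_{a'}\rangle|\Big)^{1/2}\le\frac12\big(\Gamma_l+4Ln^{-2}\big)^{1/2}.$$

**Step 5: Conclusion.** Whichever side was chosen in Step 3,

$$\frac1A\sum_a|\langle fg,\psi_{la}\rangle|\le\frac{|\hat f(Q_l\cap I)|+|\hat g(Q_l\cap J)|}2+\big(\Gamma_l+4Ln^{-2}\big)^{1/2}+O(L^{-8}).$$

Averaging over $l$, with Jensen's inequality and (4.6), gives (4.2). ∎

### 4.2. Two lists of parity sets

**Lemma 4.3.** *There is an admissible list with $\beta^*\le(1+o(1))/(2L)$.*

*Proof.* Put $p_0=2L^{10}/n$, $p_1=L^{-6}$ and $L'=\log(p_1/p_0)\sim L$. Draw $p$ with density $1/(L'p)$ on $[p_0,p_1]$. Given $p$, form $Q$ by including each point of $[n]$ independently with probability $p$. Take $M=n^6$ independent copies of $Q$.

By the binomial Chernoff bound, the list is admissible with probability tending to one. There are at most $2^n+3^n$ events of the forms $\{|Q\cap J|=1\}$ and $\{Q\cap J=T\}$. By Hoeffding's inequality, with probability tending to one, each has empirical frequency at most its probability plus $n^{-2}$. Fix a list with these properties.

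Let $|J|=j\ge1$. Then

$$\mathbb P(|Q\cap J|=1)\le\frac1{L'}\int_0^1j(1-p)^{j-1}\,dp=\frac1{L'}.$$

If $j\ge n/2$, the same probability is at most $n(1-p_0)^{j-1}\le n^{-2}$. For $T\subset J$ with $|T|\ge2$,

$$\mathbb P(Q\cap J=T)\le\max_{p\le p_1}p^2(1-p)^{j-2}\le\frac{p_1}{j-1}\le\frac{2p_1}j .$$

Let $\rho_T$ be the empirical frequency of $\{Q\cap J=T\}$. Since $\sum_T\rho_T=1$, every $g\in\mathcal G_J$ satisfies

$$\sum_{|T|\ge2}\rho_T|\hat g(T)|\le\|g\|_2\max_{|T|\ge2}\rho_T^{1/2}\le\frac{\sqrt j}2\Big(\frac{2p_1}j+n^{-2}\Big)^{1/2}=O(L^{-3}).$$

The singleton coefficients of $g$ are at most $1/2$ in modulus. Hence $\beta(J)\le1/(2L')+O(L^{-3})$ for all $J$, and $\beta(J)=O(L^{-3})$ if $|J|\ge n/2$. One side of every partition has at least $n/2$ elements, which proves the lemma. ∎

**Lemma 4.4.** *There is an admissible list consisting of intervals with $\beta^*\le24/L$.*

*Proof.* List each interval $Q\subset[n]$ with $|Q|\ge L^{10}$ exactly $\lceil n/|Q|\rceil$ times. Then $n^2L/2\le M\le n^3$, and $Q$ has frequency at most $4/(nL|Q|)$. It suffices to prove that

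$$\sum_{Q\text{ interval}}\frac{|\hat g(Q\cap J)|}{|Q|}\le3n\qquad\text{for all }g\in\mathcal G_J. \tag{4.8}$$

Write $J=\{u_1<\dots<u_k\}$. Put $u_0=0$, $u_{k+1}=n+1$ and $\ell_i=u_{i+1}-u_i$, so that $\sum_{i=0}^k\ell_i=n+1$. The nonempty traces of intervals on $J$ are the sets $T_{ij}=\{u_{i+1},\dots,u_j\}$ with $0\le i<j\le k$. Define

$$w_{ij}=\ell_i+\dots+\ell_j,\qquad c_{ij}=\sum_{Q:\,Q\cap J=T_{ij}}\frac1{|Q|}.$$

**Step 1: A weighted Parseval bound.** By (2.1),

$$\sum_{i<j}w_{ij}\,\hat g(T_{ij})^2\le\sum_{t=1}^k(\ell_{t-1}+\ell_t)\sum_{T\ni u_t}\hat g(T)^2\le\frac{n+1}2 .$$

**Step 2: Hilbert's inequality.** Put $\xi_i(t)=\sum_{a=1}^{\ell_i}(a+t-1)^{-1}$. Summing over the two endpoints of $Q$ gives

$$c_{ij}=\sum_{t=u_j-u_{i+1}+1}^{u_{j+1}-u_{i+1}}\xi_i(t).$$

This sum has $\ell_j\le w_{ij}$ terms, and for fixed $i$ its ranges are disjoint as $j$ varies. The matrix $((a+t-1)^{-1})_{a,t\ge1}$ has norm $\pi$ on $\ell^2$ [18, Chapter IX]. Therefore

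$$\sum_{j>i}\frac{c_{ij}^2}{w_{ij}}\le\sum_{t\ge1}\xi_i(t)^2\le\pi^2\ell_i .$$

By the Cauchy–Schwarz inequality, the left side of (4.8) is at most $\pi(n+1)/\sqrt2\le3n$. ∎

### 4.3. Proof of Lemma 4.1

**Step 1: From $\phi$ to a probability law.** Let $\phi$ be given by Lemma 4.2. Each pattern is odd in at least two coordinates, so $\phi$ has no Fourier terms of degree at most one. Suppose that $\tilde\phi$ has the same property and that

$$\|\tilde\phi-\phi\|_1\le n^{-8},\qquad 1+\varepsilon\tilde\phi\ge0,\qquad 0<\varepsilon\le L^{-3}.$$

Then $1+\varepsilon\tilde\phi$ is the density of $n$ fair bits.

To compute $\Lambda_n$, it suffices to consider partitions $[n]=I\cup J$ with $f\in\mathcal G_I$ and $g\in\mathcal G_J$. For these,

$$\operatorname{Cov}(f,g)=\varepsilon\langle fg,\tilde\phi\rangle-\varepsilon^2\langle f,\tilde\phi\rangle\langle g,\tilde\phi\rangle .$$

By (2.1), $|\langle f,\phi\rangle|$ and $|\langle g,\phi\rangle|$ are at most $1/2$. Since $|f|,|g|\le n$, Lemma 4.2 yields

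$$\Lambda_n\le\varepsilon\big(\beta^*/2+O(L^{-3})\big),\qquad \mathrm{TV}_n=\frac\varepsilon2\|\tilde\phi\|_1\ge\frac\varepsilon2\big(1-O(L^{-1})\big). \tag{4.9}$$

**Step 2: Proof of (a).** Use the list of Lemma 4.3. Let $\tilde\phi$ be $\phi\mathbf 1\{|\phi|\le3L^2\}$ with its Fourier terms of degree at most one removed. By (4.1), each removed coefficient is at most $n^{-10}$ in modulus. Thus $\|\tilde\phi-\phi\|_1\le n^{-8}$ and $\|\tilde\phi\|_\infty\le4L^2$. Step 1 applies, and (4.9) proves (a).

**Step 3: The density for (b).** Use the list of Lemma 4.4. Group the patterns by their interval to write $\phi=\sum_Q\phi_Q$. Define

$$\Psi=\sum_{\mathcal F}\prod_{Q\in\mathcal F}\varepsilon\phi_Q=:1+\varepsilon\tilde\phi,$$

where $\mathcal F$ runs over all families of pairwise disjoint intervals from the list, including the empty family. A nonempty product of patterns on disjoint intervals is odd in at least two coordinates. Hence $\tilde\phi$ has no Fourier terms of degree at most one.

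Put $\tau=\varepsilon\sum_Q\|\phi_Q\|_\infty\le2\varepsilon n^{30}$. Then $|\Psi-1-\varepsilon\phi|\le e^\tau-1-\tau\le\tau^2$. For $\varepsilon\le n^{-70}$, this gives $\Psi>0$ and $\|\tilde\phi-\phi\|_\infty\le4n^{-10}$. Now (4.9) gives the two bounds in (b).

**Step 4: 2-dependence.** Average $\Psi$ over $y_i$ and $y_{i+1}$. If an interval $Q$ contains both indices, every pattern on $Q$ is odd in one of them, because $R$ contains no consecutive integers. Every family containing such a $Q$ therefore contributes zero.

The remaining families are exactly the unions of a family inside $[1,i]$ and a family inside $[i+1,n]$, so their sum factorizes. After averaging, it is a function of $(y_j)_{j<i}$ times a function of $(y_j)_{j>i+1}$. These two vectors are therefore independent. ∎

## 5. Rates of the local linear method with fixed and *k*NN bandwidths

As in [7], $\hat r_n^{LL}(x;h)$ is the intercept of the least squares fit of $Y_i$ on $U_i$ with weights $K(U_i/h)$. The *k*NN estimator uses the bandwidth $H_{n,k}$, the $k$th smallest of the $|U_i|$. Either estimator is set to zero if the fit is degenerate.

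Let $\mathcal P_n(\lambda)$ be the class of laws of samples satisfying (A2) and $\Lambda_n\le\lambda$. We allow $\lambda$ to depend on $n$.

**Theorem 5.1.** *Assume $\lambda=o(n^2)$, and put $h=\max\{n^{-1/5},(\lambda/n^2)^{1/8}\}$.*

(a) *Under* (A3), *$\hat r_n^{LL}(x;h)-r(x)=O_{\mathbb P}(h^2)$ uniformly over $\mathcal P_n(\lambda)$. If $K$ also has a Lipschitz derivative on $\mathbb R$, the same holds for the kNN estimator with $k=\lceil nh\rceil$.*

(b) *There is $c>0$ such that, for all large $n$ and every estimator $\hat r_n$,*
$$\sup_{\mathcal P_n(\lambda)}\mathbb P\big(|\hat r_n-r(x)|\ge ch^2\big)\ge1/4 .$$

The classes increase with $\lambda$. Hence the rate $n^{-2/5}$ is uniformly attainable if and only if $\lambda=O(n^{2/5})$.

*Proof.* **Step 1: Variance bound.** Assign each index independently to $I$ or $J$ with probability $1/2$. Each ordered pair of distinct indices lies in $I\times J$ with probability $1/4$. Thus, for bounded Lipschitz $\varphi$,

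$$\operatorname{Var}\sum_i\varphi(V_i)\le n\operatorname{Var}\varphi(V_1)+4\lambda\operatorname{Lip}(\varphi)^2 .$$

For a compactly supported Lipschitz function $w$ and $e\in\{0,1\}$, it follows that

$$\operatorname{Var}\Big(\frac1{nh}\sum_iY_i^e\,w(U_i/h)\Big)\le C\Big(\frac1{nh}+\frac\lambda{n^2h^4}\Big)\le2Ch^4 \tag{5.1}$$

for large $n$. Here $C$ depends only on the support and the Lipschitz constant of $w$.

**Step 2: Fixed bandwidth.** For $t\in[1/8,8]$, the estimator with bandwidth $th$ is a rational function of five averages of the form (5.1), with $w(v)=v^jK(v/t)$ and $j\le2$. Their means are bounded. The mean design matrix dominates $\frac14\int(1,v)^\top(1,v)K(v/t)\,dv$, so it is uniformly positive definite. The fit reproduces affine functions, so by Taylor's formula the rational function of the means equals $m(0)+O(h^2)$, uniformly in $t$. Taking $t=1$ and using (5.1) proves the first assertion.

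**Step 3: *k*NN bandwidth.** If $K'$ is Lipschitz, then (5.1) also applies to $\partial_t\{v^jK(v/t)\}$, uniformly in $t$. Integrating in $t$ shows that the five centered averages are $O_{\mathbb P}(h^2)$ uniformly over $t\in[1/8,8]$.

It remains to locate $H_{n,k}$. Apply (5.1) to a function $w$ lying between the indicators of $[-1/8,1/8]$ and $[-1/4,1/4]$, and to one lying between the indicators of $[-4,4]$ and $[-8,8]$. The two means are at most $1/2$ and at least $2$, respectively. Hence $H_{n,k}/h\in[1/8,8]$ with probability tending to one, which proves (a).

**Step 4: Lower bound.** We use Le Cam's two-point method [19, Chapter 2]. It suffices to find two members of $\mathcal P_n(\lambda)$ at total variation distance at most $1/2$ whose targets differ by a constant multiple of $h^2$.

Fix a $C^2$ function $\zeta$ supported in $[-1,1]$, with $\int\zeta=0$, $\zeta(0)>0$ and $|\zeta|,|\zeta''|\le a$, where $a\le1/2$ is a small constant. Under $P_\pm$, let $U$ be uniform on $[-1,1]$, let $X=x+U\theta$, and let $Y\in\{-1,1\}$ have conditional mean $\pm h^2\zeta(U/h)$.

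If $h=n^{-1/5}$, take the product laws $P_\pm^{\otimes n}$, as in the classical bound [2]. Their Kullback–Leibler divergence is $O(a^2nh^5)=O(a^2)$, and Pinsker's inequality applies.

Otherwise $\lambda=n^2h^8$. Take the two mixtures $\frac34P_\pm^{\otimes n}+\frac14P_\mp^{\otimes n}$. Their total variation distance is at most $1/2$, and their targets are $\pm h^2\zeta(0)/2$. Since $\int\zeta=0$, every 1-Lipschitz function $\varphi(u,y)$ satisfies

$$\Big|\int\varphi\,d(P_+-P_-)\Big|=\Big|\int\{\varphi(u,1)-\varphi(u,-1)\}\,h^2\zeta(u/h)\,\frac{du}2\Big|\le h^2\int_{-h}^h|u|\,du=h^4 .$$

The means of a 1-Lipschitz function of the sample under $P_+^{\otimes n}$ and $P_-^{\otimes n}$ therefore differ by at most $nh^4$. The observations are independent given the mixture component, so $\Lambda_n\le n^2h^8=\lambda$. Both mixtures belong to $\mathcal P_n(\lambda)$, which proves (b). ∎

## 6. Discussion

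For strictly stationary data, (1.2) leaves only independent samples, so the factor $n^\gamma$ in the rates of [7] does not reflect any dependence in the data. Without stationarity, the inequality admits sequences whose distance to independence is unbounded. Theorem 4.1 gives the exact growth for fair bits and shows that the logarithmic order occurs even when the dependence has finite range.

For regression under (A2), neither decay of $\lambda_r$ nor a joint small-ball condition is needed for the rate $n^{-2/5}$. The constant in the covariance inequality may grow like $n^{2/5}$, and no faster. This statement is in probability and assumes bounded responses, whereas [7] considers almost complete convergence under moment conditions. None of our proofs uses a result of [7].

## 7. Conclusions

A Lipschitz covariance inequality without a cardinality factor forces stationary sequences to be independent. For fair bits and a fixed constant $\lambda$, the largest distance to independence that it allows is $(2+o(1))\lambda\log n$.

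We have not determined the optimal dependence on $q$ in Theorem 3.2, the best constant among 2-dependent sequences, or the sharp form of the bound for continuous state spaces.

## References

1. J. Fan, I. Gijbels, *Local polynomial modelling and its applications*, Chapman & Hall, 1996.
2. C. J. Stone, Optimal rates of convergence for nonparametric estimators, *Ann. Statist.*, **8** (1980), 1348–1360.
3. E. Masry, Multivariate local polynomial regression for time series: uniform strong consistency and rates, *J. Time Ser. Anal.*, **17** (1996), 571–599.
4. P. Doukhan, S. Louhichi, A new weak dependence condition and applications to moment inequalities, *Stoch. Process. Appl.*, **84** (1999), 313–342.
5. A. Bulinski, C. Suquet, Normal approximation for quasi-associated random fields, *Stat. Probab. Lett.*, **54** (2001), 215–226.
6. L. Douge, Nonparametric regression estimation for quasi-associated Hilbertian processes, arXiv:1805.02422.
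7. W. Bouabsa, S. M. Aljeddani, Local linear regression for functional data under quasi-associated dependence with fixed and *k*NN bandwidths, *AIMS Math.*, **11** (2026), 15581–15625.
8. R. C. Bradley, A caution on mixing conditions for random fields, *Stat. Probab. Lett.*, **8** (1989), 489–491.
9. C. M. Newman, Normal fluctuations and the FKG inequalities, *Comm. Math. Phys.*, **74** (1980), 119–128.
10. K. Marton, A simple proof of the blowing-up lemma, *IEEE Trans. Inform. Theory*, **32** (1986), 445–446.
11. S. Chatterjee, A new method of normal approximation, *Ann. Probab.*, **36** (2008), 1584–1610.
12. G. Pisier, Probabilistic methods in the geometry of Banach spaces, in *Probability and analysis*, Lecture Notes in Math. 1206, Springer, 1986, 167–241.
13. M. Talagrand, Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem, *Geom. Funct. Anal.*, **3** (1993), 295–314.
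14. M. Talagrand, How much are increasing sets positively correlated? *Combinatorica*, **16** (1996), 243–258.
15. X. Chen, E. Waingarten, J. Xie, Beyond Talagrand functions: new lower bounds for testing monotonicity and unateness, *Proc. 49th ACM Symposium on Theory of Computing*, 2017, 523–536.
16. J. B. Shearer, On a problem of Spencer, *Combinatorica*, **5** (1985), 241–245.
17. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58** (1963), 13–30.
18. G. H. Hardy, J. E. Littlewood, G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.
19. A. B. Tsybakov, *Introduction to nonparametric estimation*, Springer, 2009.
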